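\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\fc}{{\downarrow}}
\newcommand{\fs}{{\rightarrow}}
\newcommand{\ifc}{{\uparrow}}
\newcommand{\ifs}{{\leftarrow}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\Nodes}{\mathcal{N}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\X}{\mathcal{X}}

\title{Global Numerical Constraints on Finite Trees:\\ A Short Proof of EXPTIME-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic $\mu$TLIN of B\'arcenas and Lavalle is a two-way fixed-point logic on finite trees that can compare the number of nodes satisfying a formula with a constant written in binary. We give a short proof of their theorem that its satisfiability problem is EXPTIME-complete. The truth of a formula is certified by ranks attached to its subformulas. Only the relative order of the ranks matters, so certificates can be assembled bottom-up from exponentially many pieces.

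The upper bound is proved from the semantics alone, without a Fischer--Ladner closure, automata or games. The only assumption on formulas is the usual one that bound variables occur positively. In particular, fixed-points may alternate, combine a modality with its converse, and recur through counting operators.

\medskip\noindent
\textbf{Keywords:} global counting, $\mu$-calculus, finite trees, satisfiability.
\end{abstract}

\section{Introduction}

Queries and schemas for XML documents often put bounds on how many nodes of some kind may occur. One may ask, for example, that a document contain at most a thousand $b$ nodes below its $a$ nodes. In the logic $\mu$TLIN of B\'arcenas and Lavalle \cite{BL14}, this is written
\[
\bigl(b\wedge\mu x.\dia{\ifc}(a\vee x)\bigr)\leq 1000 .
\]
The fixed-point describes a region of the tree, and the comparison counts nodes in the whole tree. Such a comparison can be spelled out in the plain $\mu$-calculus, but the translation in \cite{BL14} is exponential when constants are in binary, and it leads to a doubly exponential algorithm. The main theorem of \cite{BL14} is that satisfiability is nevertheless EXPTIME-complete. The present paper gives a simpler proof of that theorem.

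\subsection*{Motivations and Related Work}

The algorithm of \cite{BL14} builds models from the leaves upwards and keeps bounded counters in the nodes. We take both ideas from there. That proof also needs a Fischer--Ladner closure enlarged with navigation formulas, a lean set, flags, an entailment relation, and a pruning argument for repeated nodes. It further relies on a result of Genev\`es et al.\ \cite{GLS07}, by which least and greatest fixed-points of cycle-free formulas agree on finite trees. None of these is needed here. Algorithms for related counting logics appear in \cite{BGLS10,Bar15}; the logic of \cite{BGLS10} forbids counting inside a fixed-point.

The agreement of the two fixed-points does not extend to all of $\mu$TLIN. The syntax of \cite{BL14} allows a variable to be guarded by a counting operator alone, as in $\mu x.(x>0)$. Here the least fixed-point is empty and the greatest is the whole tree. The rule $\neg\mu x.\psi=\mu x.\neg\psi[\neg x/x]$, used in \cite{BL14} to compute normal forms, is therefore not valid for every formula of the logic. A proof of the full statement has to tell the two fixed-points apart.

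We do so with two known tools. Our ranks are the signatures of Streett and Emerson \cite{SE89}, also known as progress measures \cite{Jur00}. Lemma~\ref{lem:rank} is a version of their correctness theorem, which Hasuo et al.\ \cite{HSC16} prove for arbitrary monotone equations; we include a direct proof. The second tool is the replacement of rational numbers by their relative order, which is standard for concrete domains and constraint automata \cite{LM07,DG26}.

For the two-way $\mu$-calculus without counting, the EXPTIME bound is due to Vardi \cite{Var98}, who annotates nodes with summaries of the loops made by an alternating automaton. Closer to our treatment are the alternation-free procedure of Tanabe et al.\ \cite{TTYTH05}, which excludes loops by ordering formulas, and the ordinal annotations of Afshari et al.\ \cite{AELMV}.

\subsection*{Contributions and Outline}

Our contribution is the combination of these tools into one short argument. It rests on the observation that the ranks of a node and of its two children can always be renumbered with polynomially many integers, however large the tree is. Converse modalities, alternation and recursion through counting then need no separate arguments.

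Section~\ref{sec:logic} recalls the logic and a normal form. Section~\ref{sec:rank} shows that a formula is true exactly when it can be given a finite rank. Section~\ref{sec:sat} describes the algorithm and proves the main result, Theorem~\ref{thm:main}: on finite trees, with binary constants and positively occurring bound variables, satisfiability is EXPTIME-complete. Besides the Knaster--Tarski theorem, the only result we use without proof is that alternating polynomial space equals EXPTIME, for the lower bound. We conclude in Section~\ref{sec:concl}.

\section{A Tree Logic with Global Counting}\label{sec:logic}

\subsection{Syntax and semantics}

A \emph{tree} is finite, nonempty, ordered and unranked, and each of its nodes carries a nonempty set of propositions. The modalities $\fc,\fs,\ifc,\ifs$ lead from a node to any child, to the next sibling, to the parent, and to the previous sibling, respectively.

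\begin{defi}[Syntax]
The formulas of $\mu$TLIN are given by
\[
\psi ::= p\mid x\mid\neg\psi\mid\psi\vee\psi\mid\dia{m}\psi\mid\mu x.\psi\mid\psi>k ,
\]
where $p$ is a proposition, $x$ a variable, $m$ a modality and $k$ a natural number in binary. Bound variables occur positively, that is, under an even number of negations within their binder.
\end{defi}

Positivity is the usual condition for $\mu$ to denote a least fixed-point, and it is implicit in \cite{BL14}. We do not need the two further conditions imposed there, that variables be guarded and that no variable lie under both a modality and its converse. We use the standard Boolean abbreviations and write $\psi\leq k$ for $\neg(\psi>k)$. The \emph{size} of a formula is its number of symbols, counting each binary digit.

\begin{defi}[Semantics]
Given a tree with node set $\Nodes$ and a valuation $V$ of the variables by subsets of $\Nodes$, a formula denotes a set $\sem{\psi}{V}\subseteq\Nodes$. Propositions, variables and Boolean operators have their usual meaning, and
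\begin{align*}
\sem{\dia{m}\psi}{V}&=\{u\mid m\text{ leads from $u$ to some node of }\sem{\psi}{V}\},\\
\sem{\mu x.\psi}{V}&=\text{the least fixed-point of }X\mapsto\sem{\psi}{V[x\mapsto X]},\\
\sem{\psi>k}{V}&=\Nodes\text{ if }|\sem{\psi}{V}|>k,\text{ and }\emptyset\text{ otherwise.}
\end{align*}
A formula is \emph{satisfiable} if it holds at some node of some tree.
\end{defi}

Free variables can be replaced by fresh propositions, so we consider closed formulas. The requirement that every node carry a proposition can be ignored, since a fresh one can be added everywhere.

\subsection{Binary trees and normal form}

In a \emph{binary tree}, a node has at most one $\fc$-child and at most one $\fs$-child, and $\ifc$ and $\ifs$ are the converses of these two relations. Each modality thus leads to at most one neighbour. A node other than the root has exactly one neighbour along $\ifc$ or $\ifs$, namely its parent.

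A formula is in \emph{normal form} if it is generated by
\[
\psi ::= p\mid\neg p\mid\psi\vee\psi\mid\psi\wedge\psi\mid\dia{m}\psi\mid[m]\psi\mid\psi>k\mid\A_k\psi\mid x\mid\mu x.\psi\mid\nu x.\psi .
\]
Here $[m]\psi$ means $\neg\dia{m}\neg\psi$, and $\nu$ is the greatest fixed-point. The formula $\A_k\psi$ means $(\neg\psi)\leq k$: all but at most $k$ nodes satisfy $\psi$. We call $\psi>k$ and $\A_k\psi$ \emph{counting formulas}. Formulas in normal form are monotone in all their variables.

\begin{lemma}[Normal form]\label{lem:nf}
From a $\mu$TLIN formula $\phi_0$ of size $n$ one can compute in polynomial time a closed formula $\phi$ in normal form, of size $O(n)$, such that $\phi_0$ is satisfiable if and only if $\phi$ holds at the root of some binary tree.
\end{lemma}

\begin{proof}
As in \cite{BL14}, use the first-child/next-sibling encoding. It is a bijection from trees to the binary trees whose root has no $\fs$-child. The children of a node are found by one $\fc$ step followed by $\fs$ steps, and its parent by $\ifs$ steps followed by one $\ifc$ step. So replace, from the inside out and with $y$ fresh,
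\[
\dia{\fc}\chi\ \text{ by }\ \dia{\fc}\mu y.(\chi\vee\dia{\fs}y),
\qquad
\dia{\ifc}\chi\ \text{ by }\ \mu y.(\dia{\ifc}\chi\vee\dia{\ifs}y).
\]
The resulting formula $\phi_1$ denotes on the encoding what $\phi_0$ denotes on the original tree. Now take $(\phi_1>0)\wedge\neg\dia{\fs}\top$ and push negations inwards by duality, using $\neg\mu x.\chi\equiv\nu x.\neg\chi[\neg x/x]$ at binders. By positivity, no negated variable remains. No step duplicates a subformula.
\end{proof}

From now on $\phi$ is such a formula, and trees are binary unless stated otherwise.

\section{Rankings}\label{sec:rank}

Rename the variables so that the binders of $\phi$, from left to right, are
\[
\sigma_1x_1.\beta_1,\ \ldots,\ \sigma_dx_d.\beta_d\qquad(\sigma_i\in\{\mu,\nu\}).
\]
The free variables of $\beta_i$ are then among $x_1,\ldots,x_i$. Let $\Sub$ consist of the subformulas of $\phi$ and of $x_1,\dots,x_d$, and let $s=|\Sub|$.

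A \emph{rank} is a vector in $\Q^d$, called a finite rank, or the symbol $\infty$. For $0\leq i\leq d$, the relations $\leq_i$ and $<_i$ compare the first $i$ coordinates of two vectors lexicographically. In each of these orders, $\infty$ is strictly above every vector. We omit the index when $i=d$. Note that $\alpha\leq_i\gamma$ implies $\alpha\leq_j\gamma$ for $j\leq i$, and that $\alpha<_i\gamma$ implies $\alpha<\gamma$.

Informally, a finite rank claims that a formula is true, and its $i$-th coordinate says how late in the computation of $x_i$ the formula becomes true.

\begin{defi}[Ranking]
A \emph{ranking} of a tree assigns a rank $r(\psi,u)$ to every $\psi\in\Sub$ and every node $u$. The following must hold whenever $\alpha=r(\psi,u)$ is finite.
\begin{itemize}
\item[(R1)] If $\psi$ is neither a variable nor a binder, then $\psi$ is true at $u$ when each of its arguments $\chi$ is read as the set $\{v\mid r(\chi,v)\leq\alpha\}$. (Literals have no arguments.)
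\item[(R2)] If $\psi=\sigma_ix_i.\beta_i$, then $r(\beta_i,u)\leq_{i-1}\alpha$.
\item[(R3)] If $\psi=x_i$, then $r(\beta_i,u)\leq_i\alpha$, and moreover $r(\beta_i,u)<_i\alpha$ if $\sigma_i=\mu$.
\end{itemize}
In addition:
\begin{itemize}
\item[(R4)] Each counting formula has the same rank at all nodes.
\end{itemize}
\end{defi}

\begin{exa}
For $\dia{m}\chi$, rule (R1) asks that $u$ have an $m$-neighbour $v$ with $r(\chi,v)\leq\alpha$. For $\chi>k$, it asks for more than $k$ nodes $v$ with $r(\chi,v)\leq\alpha$. For $\A_k\chi$, it allows at most $k$ nodes $v$ with $r(\chi,v)>\alpha$.

Consider $\mu x.(x>0)$. If $x$ had a finite rank at some node, then (R3) and (R1) would give a node where it has a smaller one. This cannot go on forever in a finite tree, so all ranks are $\infty$. For $\nu x.(x>0)$, any constant assignment is a ranking.
\end{exa}

\begin{lemma}[Rankings certify truth]\label{lem:rank}
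The formula $\phi$ holds at a node of a tree if and only if some ranking of the tree gives $\phi$ a finite rank at that node.
\end{lemma}

\begin{proof}
\emph{Only if.} For $\alpha\in\mathbb{N}^d$, define a valuation $V_\alpha$ on $x_1,\ldots,x_d$ in this order. Put $F_i^\alpha(X)=\sem{\beta_i}{V_\alpha[x_i\mapsto X]}$, which depends only on the values already chosen, and let
\[
V_\alpha(x_i)=
\begin{cases}
\text{the $\alpha_i$-th iterate of $F_i^\alpha$ on $\emptyset$}&\text{if }\sigma_i=\mu,\\
\text{the greatest fixed-point of $F_i^\alpha$}&\text{if }\sigma_i=\nu.
\end{cases}
\]
Thus $F_i^\alpha$ depends only on $\alpha_1,\ldots,\alpha_{i-1}$. Let $r(\psi,u)$ be the lexicographically least $\alpha\in\mathbb{N}^d$ with $u\in\sem{\psi}{V_\alpha}$, or $\infty$ if there is none. Then $\phi$ has finite rank wherever it holds, and (R4) is clear.

Let $\alpha=r(\psi,u)$ be finite, so that $u\in\sem{\psi}{V_\alpha}$. Rule (R1) follows by monotonicity, because $\sem{\chi}{V_\alpha}\subseteq\{v\mid r(\chi,v)\leq\alpha\}$ for every $\chi$. For the other two rules, write $F=F_i^\alpha$, and let $\alpha[t]$ be $\alpha$ with its $i$-th coordinate replaced by $t$. Since $\sem{\beta_i}{V_{\alpha[t]}}=F(V_{\alpha[t]}(x_i))$,
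\[
u\in F(V_{\alpha[t]}(x_i))\quad\text{implies}\quad r(\beta_i,u)\leq\alpha[t].
\]
It remains to choose $t$.
\begin{itemize}
\item If $\psi=\sigma_ix_i.\beta_i$, take $t=|\Nodes|$. Then $V_{\alpha[t]}(x_i)$ is the fixed-point $\sem{\psi}{V_\alpha}$ of $F$, which contains $u$. This gives (R2).
\item If $\psi=x_i$ and $\sigma_i=\nu$, take $t=\alpha_i$. As $V_\alpha(x_i)$ is a fixed-point of $F$ containing $u$, this gives (R3).
\item If $\psi=x_i$ and $\sigma_i=\mu$, then $u\in F^{\alpha_i}(\emptyset)$, so $\alpha_i\geq1$. Taking $t=\alpha_i-1$ gives the strict form of (R3).
\end{itemize}

\emph{If.} Let $r$ be a ranking. For $\alpha\in\Q^d$, define a valuation by $W_\alpha(x_i)=\{v\mid r(x_i,v)\leq_i\alpha\}$. We prove by induction on $\psi$ that, for all $u$ and all $\alpha\in\Q^d$,
\[
r(\psi,u)\leq\alpha\quad\text{implies}\quad u\in\sem{\psi}{W_\alpha}.
\]
As $\phi$ is closed, this suffices. For variables the claim holds by definition. For the formulas covered by (R1), it follows from that rule, the induction hypothesis and monotonicity.

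Let $\psi=\sigma_ix_i.\beta_i$, and put
\[
F(X)=\sem{\beta_i}{W_\alpha[x_i\mapsto X]},\qquad S=\{v\mid r(\beta_i,v)\leq_{i-1}\alpha\}.
\]
By (R2), $u\in S$, so it is enough to show $S\subseteq\sem{\psi}{W_\alpha}$. Take $v\in S$ and let $\gamma=r(\beta_i,v)$. By induction, $v\in\sem{\beta_i}{W_\gamma}$. Since $\gamma\leq_{i-1}\alpha$, we have $W_\gamma(x_j)\subseteq W_\alpha(x_j)$ for all $j<i$. Hence
\[
v\in F(W_\gamma(x_i)).
\]
By (R3), every $w\in W_\gamma(x_i)$ satisfies $r(\beta_i,w)\leq_i\gamma$, and so lies in $S$. If $\sigma_i=\mu$, it also satisfies $r(\beta_i,w)<\gamma$.

If $\sigma_i=\nu$, we have shown $S\subseteq F(S)$, so $S$ is contained in the greatest fixed-point of $F$. If $\sigma_i=\mu$, let $M$ be the least fixed-point of $F$, and suppose that $S\not\subseteq M$. Choose $v$ in the finite set $S\setminus M$ with $\gamma=r(\beta_i,v)$ least. Then $W_\gamma(x_i)\subseteq M$, so $v\in F(M)=M$, a contradiction.
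\end{proof}

\section{Satisfiability}\label{sec:sat}

By Lemmas~\ref{lem:nf} and~\ref{lem:rank}, it remains to search for a tree together with a ranking. Every rule concerns a node and its neighbours, or is an equality that can be passed along edges, except (R1) for counting formulas. That case is handled by counters.

\subsection{The algorithm}

\begin{defi}[Labels]
A \emph{label} consists of a set of propositions of $\phi$, a rank $\rho(\psi)$ for each $\psi\in\Sub$, and a counter $c(\psi)\in\{0,\ldots,k+1\}$ for each counting formula $\psi\in\Sub$ with constant $k$. The label \emph{contributes} to $\psi=(\chi>k)$ if $\rho(\chi)\leq\rho(\psi)$, and to $\psi=\A_k\chi$ if $\rho(\chi)>\rho(\psi)$.
\end{defi}

A \emph{fork} is a triple $(\ell,\ell_\fc,\ell_\fs)$ giving the labels of a node and of its two children, where either child or both may be absent. Formulas $\dia{m}\chi$ and $[m]\chi$ with $m\in\{\ifc,\ifs\}$ are called \emph{upward}.

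\begin{defi}[Consistency]
A fork is \emph{consistent} if the following hold.
\begin{itemize}
\item[(C1)] At the parent, (R1)--(R3) hold for all formulas that are neither upward nor counting. At the children, (R1) holds for all upward formulas.
\item[(C2)] Each counting formula $\psi$, with constant $k$, has the same rank in all labels of the fork, and
\[
c(\psi)=\min\bigl(k+1,\ e+c_\fc(\psi)+c_\fs(\psi)\bigr).
\]
Here $c,c_\fc,c_\fs$ are the counters of the three labels, taken as $0$ for an absent child, and $e$ is $1$ if $\ell$ contributes to $\psi$ and $0$ otherwise.
\end{itemize}
A labelled tree is \emph{consistent} if the fork at each of its nodes is. A label is \emph{final} if the following hold.
\begin{itemize}
\item[(F1)] $\rho(\phi)$ is finite.
\item[(F2)] All formulas $\dia{\ifc}\chi$ and $\dia{\ifs}\chi$ have rank $\infty$.
\item[(F3)] For each counting formula $\psi$ of finite rank, $c(\psi)=k+1$ if $\psi=(\chi>k)$, and $c(\psi)\leq k$ if $\psi=\A_k\chi$.
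\end{itemize}
\end{defi}

Condition (C1) can be read off the fork, because the fork contains every neighbour that the rules in question refer to.

\begin{lemma}\label{lem:local}
The formula $\phi$ holds at the root of some tree if and only if some consistent labelled tree has a final label at its root.
\end{lemma}

\begin{proof}
Consider any labelled tree. By induction on height, (C2) holds at all forks exactly when (R4) holds and each counter records the number of contributing nodes in its subtree, capped at $k+1$. In that case, (F3) at the root is (R1) for the counting formulas. Condition (F2) is (R1) for the upward formulas at the root, and (C1) covers all remaining instances of (R1)--(R3). So consistent trees with a final root label are the same thing as trees with a ranking that gives $\phi$ a finite rank at the root, with the counters filled in. Apply Lemma~\ref{lem:rank}.
\end{proof}

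There are infinitely many labels, but their numerical values are irrelevant. A \emph{rescaling} is an increasing bijection $h:\Q\to\Q$. It acts on a label by being applied to every coordinate of every finite rank. Two labels are \emph{similar} if some rescaling maps one to the other; this is an equivalence relation. We use two facts.
\begin{itemize}
\item A rescaling preserves all the relations $\leq_i$ and $<_i$. It therefore preserves the consistency of forks and of trees, and the finality of labels.
\item Every strictly increasing map from a finite subset of $\Q$ into $\Q$ extends to a rescaling, by piecewise linear interpolation. In particular, similarity can be tested by comparing the coordinates within each label pairwise.
\end{itemize}
Call a label \emph{small} if all coordinates of its finite ranks lie in $\{1,\ldots,3sd\}$. A fork contains at most $3sd$ coordinates, so \emph{every fork can be rescaled to a fork of small labels}. Algorithm~\ref{alg} works with small labels only.

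\begin{algorithm}[ht]
\caption{Satisfiability}\label{alg}
\begin{algorithmic}
\STATE $\X\gets\emptyset$
\REPEAT
\FORALL{consistent forks $(\ell,\ell_\fc,\ell_\fs)$ of small labels}
\IF{each child that is present is similar to a member of $\X$}
\STATE add $\ell$ to $\X$
\ENDIF
\ENDFOR
\UNTIL{$\X$ no longer changes}
\RETURN $1$ if $\X$ contains a final label, and $0$ otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and Complexity}

The algorithm terminates, since $\X$ only grows and there are finitely many small labels.

\begin{thm}[Soundness]\label{thm:sound}
If the algorithm returns $1$, then $\phi$ holds at the root of some tree.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:local}, it suffices to show that every member of $\X$ labels the root of a consistent tree. We use induction on the order of insertion. Suppose that $\ell$ is added because of the fork $(\ell,\ell_\fc,\ell_\fs)$. Each child $\ell_m$ that is present equals $h_m(\ell'_m)$ for some rescaling $h_m$ and some earlier member $\ell'_m$ of $\X$. Apply $h_m$ to all labels of a consistent tree with root label $\ell'_m$. This gives a consistent tree with root label $\ell_m$. Attach these trees below a new root labelled $\ell$. The only new fork is the given one, so the result is consistent.
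\end{proof}

\begin{thm}[Completeness]\label{thm:complete}
If $\phi$ holds at the root of some tree, then the algorithm returns $1$.
\end{thm}

\begin{proof}
Let $\X$ be the set at termination. By Lemma~\ref{lem:local}, and since similarity preserves finality, it suffices to show that the root label $\ell$ of every consistent tree is similar to a member of $\X$. We use induction on height. Choose a rescaling $h$ that makes the labels of the fork at the root small. The rescaled fork is consistent, and by induction its children are similar to members of $\X$. Hence $h(\ell)\in\X$.
\end{proof}

\begin{thm}[Complexity]\label{thm:main}
Satisfiability of $\mu$TLIN formulas on finite trees, with constants in binary and bound variables occurring positively, is EXPTIME-complete. For formulas of size $n$ it is decidable in time $2^{O(n^2\log n)}$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:nf} and Theorems~\ref{thm:sound} and~\ref{thm:complete}, the algorithm decides satisfiability. Let $k_1,\ldots,k_q$ be the constants of the counting formulas in $\Sub$. Their binary lengths sum to $O(n)$, and $s,d=O(n)$. The number $K$ of small labels therefore satisfies
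\[
K\ \leq\ 2^{s}\cdot\bigl((3sd)^d+1\bigr)^{s}\cdot\prod_{j=1}^{q}(k_j+2)\ =\ 2^{O(n^2\log n)} .
\]
There are at most $K+1$ rounds. Each inspects at most $(K+1)^3$ forks and compares their children with at most $K$ labels. Every single test takes time polynomial in $n$. This proves the upper bound.

For hardness we use the usual encoding of computation trees, in the manner of \cite{FL79}; trees are now unranked again. Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space \cite{CKS81}. We may assume that each configuration is accepting, rejecting, existential or universal, and that those of the last two kinds have exactly two successors. For a given input, encode configurations by polynomially many propositions $p_1,\ldots,p_t$. In polynomial time one can write Boolean formulas $\mathit{init}$, $\mathit{acc}$, $\mathit{ex}$ and $\mathit{univ}$ that recognize the initial, accepting, existential and universal configurations, and Boolean formulas $\mathit{next}_{j,i}$ that compute bit $i$ of the $j$-th successor. For $j=1,2$, the formula
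\[
S_j=\dia{\fc}\bigwedge_{i=1}^{t}\bigl(p_i\leftrightarrow\dia{\ifc}\mathit{next}_{j,i}\bigr)
\]
says that some child carries the $j$-th successor. Put
\[
\mathit{ok}=\mathit{acc}\vee\bigl(\mathit{ex}\wedge(S_1\vee S_2)\bigr)\vee\bigl(\mathit{univ}\wedge S_1\wedge S_2\bigr).
\]
A finite accepting computation tree satisfies $\mathit{init}\wedge((\neg\mathit{ok})\leq0)$ at its root. Conversely, in any model of this formula $\mathit{ok}$ holds everywhere. By induction on height, the machine then accepts from every configuration carried by a node, and in particular from the initial one.
\end{proof}

\begin{rem}
Suppose that every binder of the input has a unique fixed-point, on all trees and under all valuations, as the normal form of \cite{BL14} presupposes. On encoded trees the same is true of the binders of $\phi$, since those added in Lemma~\ref{lem:nf} only walk along a finite row of siblings. Every $\mu$ in $\phi$ may then be changed to $\nu$. No strict inequality is left in (R3), so a ranking remains a ranking when all its finite ranks are replaced by $(1,\ldots,1)$. The algorithm can thus be confined to labels with one bit per rank, and it runs in time $2^{O(n)}$.
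\end{rem}

\section{Conclusions}\label{sec:concl}

The exponential upper bound for $\mu$TLIN on finite trees comes from three facts. Truth is certified by comparisons between ranks. These comparisons can be checked edge by edge with the help of capped counters. Finally, a certified subtree can be rescaled to fit any position that expects a similar root label. Beyond the positivity of bound variables, none of the three depends on how fixed-points, converse modalities and counting operators are nested.

In general our running time is $2^{O(n^2\log n)}$, and we have not tried to optimize the exponent. The applications to XPath and XML schemas in \cite{BL14} rest on separate translations into the logic, which we have not revisited.

\end{document}
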